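# On the Exact Rate at Which an Uninformed Player Can Guarantee the Value of a Repeated Matrix Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite matrix game is repeated infinitely often. The row player knows only the number of rows, and observes his exact payoff after each stage. Megiddo showed that this player can secure the value in the long run with probability one, and asked about the rate. We determine the best almost-sure rate.

Every game has an order $k\in\{2,3,\dots,\infty\}$, and every order occurs. If $k$ is finite, the total shortfall below the value after $t$ stages can be held to $(K+o(1))\,t^{1/k}(\log\log t)^{1-1/k}$, where $K$ is an explicit constant of the game. One strategy does this in all such games, and a player who knows the game and sees every move cannot improve $K$. If $k=\infty$, the same strategy eventually keeps the shortfall below a function, fixed in advance, that tends to infinity as slowly as we like. We also show that ignorance of the game is no obstacle to reaching any single Borel tail goal with probability one.

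## 1. Introduction

Call the row player of a repeated matrix game $G$ *uninformed* if he knows only the number $r$ of rows and observes only his own choices and payoffs $X_1,X_2,\dots$. His *shortfall* after $t$ stages is
$$D_t=t\,v(G)-(X_1+\dots+X_t),$$
where $v(G)$ is the value. Megiddo [11] gave a strategy under which $\limsup D_t/t\le0$ with probability one, in every game and against every opponent. An earlier result of this kind is due to Baños [3]. Megiddo closed his paper by raising the question of the rate of convergence.

Rates were later supplied by the theory of adversarial bandits, beginning with Auer, Cesa-Bianchi, Freund and Schapire [2]. For payoffs in $[0,1]$, the high-probability regret bound in [5, Chapter 3], applied on blocks of doubling length, gives
$$D_t\le O\big(\sqrt{r\,t\log\log t}\big)\quad\text{almost surely.}$$
We know of no better almost-sure bound for general games.

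Recent work treats the *expected* shortfall under noisy payoffs. It is polylogarithmic when the opponent's moves are observed, by Maiti, Jamieson and Ratliff [8] for $2\times2$ games and by Zhang [17] in general. Ito, Luo, Maiti, Tsuchiya and Wu [7] obtain a logarithmic bound with unobserved moves when there is a strict saddle point. Such bounds do not describe the fluctuations of the payoffs actually received.

Those fluctuations raise a question even for a player who knows the game. Consider
$$\begin{bmatrix}1&-1&0&0\\-1&1&0&0\\1&1&1&-1\\1&1&-1&1\end{bmatrix},\tag{1}$$
whose value is zero. Against any optimal mixed strategy, some column gives a payoff with mean zero and positive variance. Repeating such a strategy therefore exposes the player to shortfalls of order $\sqrt{t\log\log t}$. Nevertheless, we shall see that the best almost-sure bound in this game is $3\big(t(\log\log t)^2/16\big)^{1/3}$, and that an uninformed player attains it.

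We keep Megiddo's model, in which the matrix is finite and payoffs are observed without noise. To each game we attach an order. For every game of finite order we find the best asymptotic almost-sure bound available to an informed player, with its constant, and we give one uninformed strategy that meets all these bounds. In games of infinite order an informed player can keep his shortfall bounded. The uninformed player can make it grow arbitrarily slowly, and in general no more is possible.

One consequence is that, for payoffs in $[0,1]$,
$$D_t\le(1+o(1))\sqrt{\tfrac12\,t\log\log t}\quad\text{almost surely,}\tag{2}$$
whatever the numbers of rows and columns.

Several tools are borrowed. Testing candidate games in decreasing order of value is Megiddo's idea. Optimistic completion of unseen entries is standard [4, 17]. Exponential functions of the accumulated payoff in a repeated matrix game go back to Milnor and Shapley [13], and mixtures of exponential martingales to Robbins and Siegmund [14]. Laws of the iterated logarithm in betting games appear in Shafer and Vovk [15]. There the variance is announced by a forecaster, whereas here it is contested by the two players.

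## 2. The strategy

Let $G$ be a real matrix with $r$ rows and finitely many columns. At each stage player I chooses a row and player II a column, independently given the past, and I receives the corresponding entry. Player II may know $G$, the strategy of I, and all past choices. We call player I *informed* if he too knows $G$ and all past choices. Write $L(t)=\log\log t$.

Put $d_{ij}=v(G)-G_{ij}$, and for $\lambda\ge0$ let
$$Q_G(\lambda)=\min_x\max_j\sum_i x_i\Big(d_{ij}+\frac\lambda2d_{ij}^2\Big),$$
where $x$ ranges over mixtures of rows. By Lemma 1 below there are two cases.

- $Q_G(\lambda)\sim c\lambda^{k-1}$ as $\lambda\downarrow0$, for an integer $k=k(G)\ge2$ and a number $c=c(G)>0$. We then define
$$\rho_G(t)=k\,(ct)^{1/k}\Big(\frac{L(t)}{k-1}\Big)^{1-1/k}\qquad(t\ge3).$$
- $Q_G$ vanishes near zero. We then put $k(G)=\infty$, $c(G)=0$ and $\rho_G=0$.

The number $k(G)$ is the *order* of $G$.

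The strategy is made of trials of candidate games. For every matrix $H$ and $\varepsilon\in(0,1)$, Lemma 3 provides a constant $C(H,\varepsilon)\ge16$. For every starting date $t_0\ge C(H,\varepsilon)$ it also provides a strategy $s(H,\varepsilon,t_0)$. This strategy uses only the number $n$ of its own plays and the sum of their payoffs. We grant it the *allowance*
$$A(n)=C(H,\varepsilon)+\min\big\{\varepsilon n,\ (1+\varepsilon)\rho_H(t_0+n)-\rho_H(t_0)\big\}.\tag{3}$$

Fix a positive nondecreasing function $g$ with $g(t)\to\infty$. It may grow as slowly as we wish, and we assume $g(t)\le\log(1+t)$.

For a finite set $E$ of reals and an integer $q\ge1$, let $\mathcal H(E,q)$ be the finite list of all matrices with $r$ rows, distinct columns, and entries in $E\cup\{1,\dots,q\}$. Arrange it by decreasing value. Break ties by decreasing order, then by increasing $c$, then arbitrarily.

Let $M$ be the length of the list and $b$ the diameter of $E\cup\{1,\dots,q\}$. Choose $\varepsilon=\varepsilon(E,q)\in(0,2^{-q}/M]$ smaller than every positive difference between values in the list. Finally choose integers $T(E,q)$, strictly increasing in $q$, so large that $T=T(E,q)$ has these two properties.

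**(i)** For every $H$ in the list, $T\ge C(H,\varepsilon)$ and $M\,(C(H,\varepsilon)+b)\le2^{-q}g(T)$.

**(ii)** If $H$ precedes $H'$ and $v(H)=v(H')$, then $\rho_{H'}-\rho_H$ is nonnegative and nondecreasing on $[T,\infty)$.

Property (ii) holds for large $T$. Indeed, either both functions vanish, or $\rho_H/\rho_{H'}$ is a constant at most one, or this ratio eventually decreases to zero.

In the following description $t$ is the number of stages played so far.

**Strategy S**

0. Set $E=\emptyset$. Whenever a payoff outside $E$ is received, add it to $E$ and go to 1. This rule takes precedence over all others.
1. Let $q$ be least with $T(E,q)\ge t$. Play row 1 until $t=T(E,q)$.
2. (Epoch $q$.) Take the members $H$ of $\mathcal H(E,q)$ in order, and perform steps 21 and 22 for each. If the list is exhausted, play row 1. As soon as $t=T(E,q+1)$, go to 3.

   &emsp;21. Set $t_0=t$ and begin playing $s(H,\varepsilon(E,q),t_0)$.

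   &emsp;22. If after $n$ plays $n\,v(H)-(X_{t_0+1}+\dots+X_{t_0+n})>A(n)$, the trial *fails*. Pass to the next $H$.
3. Increase $q$ by one and go to 2.

The strategy depends only on $r$ and $g$.

**Theorem.** *Let $G$ be any finite real matrix with $r$ rows.*

*(a) If I plays S, then against every strategy of II, with probability one,*
$$\limsup_{t\to\infty}\frac{D_t}{\rho_G(t)}\le1\quad\text{if }k(G)<\infty,\qquad\quad\limsup_{t\to\infty}\frac{D_t}{g(t)}\le0\quad\text{if }k(G)=\infty.$$

*(b) If $k(G)<\infty$, then II has a strategy such that, against every strategy of an informed player I, with probability one,*
$$\limsup_{t\to\infty}\frac{D_t}{\rho_G(t)}\ge1.$$

## 3. Proof of the theorem

The first three lemmas concern one known matrix $H$. In them $d_{ij},D_n,Q,k,c$ and $\rho$ all refer to $H$.

**Lemma 1.** *Either $Q$ vanishes near zero, or $Q(\lambda)\sim c\lambda^{k-1}$ as $\lambda\downarrow0$ for some $c>0$ and some integer $k\ge2$.*

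*Proof.* We use basic solutions, as in Shapley and Snow [16]. The number $Q(\lambda)$ is the optimum of a linear program whose coefficients are affine in $\lambda$, and the optimum is attained at a vertex. By Cramer's rule there are finitely many rational functions such that, at each $\lambda$, one of them equals $Q(\lambda)$.

Distinct rational functions agree at only finitely many points, and $Q$ is continuous. Hence $Q$ coincides with a single rational function on some interval $(0,\lambda_0)$. Since $Q(0)=0$ and $Q$ is nondecreasing, the claim follows. ∎

**Lemma 2.** *Let $\eta>0$ and $\psi(\lambda)=(1+\eta)c\lambda^{k-1}$, with $\psi=0$ if $k=\infty$. There is $\lambda_0>0$ with the following property. Given at most countably many $\lambda_m\in(0,\lambda_0]$ and weights $w_m>0$ with $\sum w_m<1$, player I has a strategy, depending only on $(n,D_n)$, such that against every strategy of II*
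$$\operatorname{Prob}\Big\{D_n\le n\psi(\lambda_m)+\frac{\log(1/w_m)}{\lambda_m}\ \text{ for all }n,m\Big\}\ge1-\sum_mw_m.$$

*Proof.* Put $\kappa=\exp(\lambda_0\max|d_{ij}|)$. By Lemma 1 we can take $\lambda_0$ so small that $Q(\kappa\lambda)\le\psi(\lambda)$ on $(0,\lambda_0]$. Define
$$\Phi_n=\sum_mw_m\exp\big(\lambda_mD_n-n\lambda_m\psi(\lambda_m)\big).$$
After $n$ plays, let
$$a_m=w_m\exp\big(\lambda_mD_n-(n+1)\lambda_m\psi(\lambda_m)\big),\qquad\mu_l=\sum_ma_m\lambda_m^l,\qquad\bar\lambda=\mu_2/\mu_1.$$
Player I uses a mixture that attains $Q(\kappa\bar\lambda)$. This rule makes sense for every real value of $D_n$.

Let $d=D_{n+1}-D_n$. Taylor's formula gives $e^{\lambda_md}\le1+\lambda_md+\kappa\lambda_m^2d^2/2$, so
$$\Phi_{n+1}=\sum_ma_me^{\lambda_md}\le\mu_0+\mu_1\Big(d+\frac{\kappa\bar\lambda}2d^2\Big).$$
Consequently
$$\mathbb E[\Phi_{n+1}\mid\text{past}]\le\mu_0+\mu_1\psi(\bar\lambda)\le\sum_ma_m\big(1+\lambda_m\psi(\lambda_m)\big)\le\Phi_n.$$
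The middle step is Jensen's inequality for the convex function $\psi$ and the weights $a_m\lambda_m/\mu_1$.

Thus $\Phi$ is a nonnegative supermartingale. By the maximal inequality it ever reaches 1 with probability at most $\Phi_0=\sum w_m$. On the complementary event each of its terms stays below 1, which gives the stated bounds. ∎

The next lemma charges a trial essentially only for the *increase* of $\rho$ while it runs. This will let us join many trials without losing a constant factor.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is $C(H,\varepsilon)\ge16$ with the following property. For every $t_0\ge C(H,\varepsilon)$, some strategy $s(H,\varepsilon,t_0)$ of the kind in Lemma 2 guarantees*
$$\operatorname{Prob}\{D_n\le A(n)\text{ for all }n\}\ge1-\varepsilon,$$
*where $A$ is given by (3).*

*Proof.* Choose $\eta>0$ with $(1+\eta)^3\le1+\varepsilon/2$. We apply Lemma 2 with total weight at most $\varepsilon$ and work on the event described there.

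First give weight $\varepsilon/2$ to a fixed $\lambda_*\in(0,\lambda_0]$ with $\psi(\lambda_*)\le\varepsilon$. This yields
$$D_n\le n\psi(\lambda_*)+\log(2/\varepsilon)/\lambda_*.$$
Take $C(H,\varepsilon)\ge\log(2/\varepsilon)/\lambda_*$. If $k=\infty$, then $\psi=0$ and we are done. If $k<\infty$, we have the first of the two bounds in (3). It remains to obtain the second for all large $t_0$, after which we enlarge $C(H,\varepsilon)$ accordingly.

For $N,\ell>0$ put
$$R(N,\ell)=\min_{\lambda>0}\Big(cN\lambda^{k-1}+\frac\ell\lambda\Big)=k\,(cN)^{1/k}\Big(\frac\ell{k-1}\Big)^{1-1/k},$$
so that $\rho(t)=R(t,L(t))$. For $m\ge1$ let
$$N_m=t_0(1+\eta)^m,\quad w_m=a\,m^{-1-\eta},\quad\ell_m=\log\frac1{w_m},\quad\lambda_m=\Big(\frac{\ell_m}{(k-1)cN_m}\Big)^{1/k},$$
where $a$ is chosen to make $\sum w_m=\varepsilon/2$. The number $\lambda_m$ attains the minimum in $R(N_m,\ell_m)$. Since $\ell_m(1+\eta)^{-m}$ is bounded, all the $\lambda_m$ are at most $\lambda_0$ when $t_0$ is large.

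Given $n$, put $t=t_0+n$ and choose $m\ge1$ with $N_m/(1+\eta)\le t<N_m$. Then
$$D_n\le(1+\eta)R(N_m,\ell_m)\le(1+\eta)R\big((1+\eta)t,\ell_m\big).\tag{4}$$

Suppose first that $t<(2/\varepsilon)^kt_0$. Then $\ell_m$ is bounded independently of $t_0$, while $L(t)\ge L(t_0)$. For large $t_0$ the right side of (4) is therefore at most $\varepsilon\rho(t)$. This is at most $(1+\varepsilon)\rho(t)-\rho(t_0)$.

Suppose next that $t\ge(2/\varepsilon)^kt_0$. Then $\rho(t_0)\le\frac\varepsilon2\rho(t)$. Also $m\le1+\log t/\log(1+\eta)$, so $\ell_m\le(1+\eta)^2L(t)$ when $t_0$ is large. Now (4) gives
$$D_n\le(1+\eta)^3\rho(t)\le(1+\varepsilon)\rho(t)-\rho(t_0).\qquad∎$$

We turn to part (a). Fix $G$ and a strategy of II. Let $q_0$ be a positive integer at least as large as every entry of $G$. For a set $E$ of entries of $G$, obtain $G^E$ by replacing every entry outside $E$ with $q_0$. Repeated columns affect nothing above, so we identify $G^E$ with the matrix left after deleting them. It belongs to $\mathcal H(E,q)$ for every $q\ge q_0$.

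Along every play, the set $E$ kept by S changes only finitely often.

**Assertion 4.** *With probability one, for the final set $E$, only finitely many trials of $G^E$ fail.*

*Proof.* Fix any set $E$ of entries and any $q\ge q_0$. The trial of $G^E$ belonging to the pair $(E,q)$ starts at most once. Condition on the history at its start.

As long as the payoffs lie in $E$, they equal the payoffs that the same choices would produce in $G^E$. A payoff outside $E$ ends the trial without failure. By Lemma 3, the trial therefore fails with probability at most $\varepsilon(E,q)\le2^{-q}$. Apply the Borel–Cantelli lemma to each of the finitely many sets $E$. ∎

Fix a play on which this conclusion holds. Let $E$ be its final set, and write $F=G^E$, $T_q=T(E,q)$ and $D^F_t=t\,v(F)-(X_1+\dots+X_t)$.

**Assertion 5.** $D^F_t\le\rho_F(t)+o\big(\rho_F(t)+g(t)\big)$.

*Proof.* Take $N\ge q_0$ so large that all epochs $q\ge N$ are played with the final set $E$, and no trial of $F$ fails in them. Every stage of these epochs belongs to a trial of $F$ or of a matrix preceding $F$.

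Consider such a trial, of a matrix $H$, begun at $t_0$. Let $t=t_0+n$ be any date up to its end. The allowance is nondecreasing, it was not exceeded before the last stage, and one stage adds at most $b$. Hence
$$D^F_t-D^F_{t_0}\le A(n)+b-n\big(v(H)-v(F)\big).$$
If $v(H)>v(F)$, the difference of values exceeds $\varepsilon$, so the right side is at most $C(H,\varepsilon)+b$. If $v(H)=v(F)$, we use the second bound in (3) together with (ii). In both cases
$$D^F_t-D^F_{t_0}\le\rho_F(t)-\rho_F(t_0)+\varepsilon\rho_F(t)+C(H,\varepsilon)+b.$$

Add these inequalities over the trials between $T_N$ and an arbitrary later date $t$. The increments of $\rho_F$ telescope. Epoch $q$ contains at most $M$ trials, so by (i) and $M\varepsilon\le2^{-q}$ its remaining terms total at most $2^{-q}(\rho_F(t)+g(t))$. Thus
$$D^F_t\le D^F_{T_N}+\rho_F(t)+2^{1-N}\big(\rho_F(t)+g(t)\big).$$
Since $g(t)\to\infty$ and $N$ may be taken arbitrarily large, the assertion follows. ∎

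The matrix $F$ arises from $G$ by raising entries, so $v(F)\ge v(G)$. If the inequality is strict, Assertion 5 gives
$$D_t=D^F_t-t\,(v(F)-v(G))\to-\infty,$$
and both conclusions of (a) hold.

If $v(F)=v(G)$, then $D_t=D^F_t$, and each $d_{ij}$ of $F$ is at most the corresponding $d_{ij}$ of $G$. For small $\lambda$ the function $d+\lambda d^2/2$ is increasing on an interval containing all these numbers. Hence $Q_F\le Q_G$ near zero. This means that either $k(F)>k(G)$, or the orders agree and $c(F)\le c(G)$. In either case $\rho_F(t)\le\rho_G(t)$ for large $t$. Part (a) now follows from Assertion 5, because $g=o(\rho_G)$ when $k(G)$ is finite.

For part (b), let $k=k(G)<\infty$ and drop the subscript $G$. Player II will steer the shortfall toward a target, adjusting $\lambda$ to the distance and the time that remain.

**Lemma 6.** *Let $\frac12\le\theta<1$. For every sufficiently large integer $T$, player II has a strategy and a stopping rule $\tau$, with $1\le\tau\le T$, such that against every informed player I*
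$$D_\tau\ge-4\rho(T)\ \text{ always},\qquad\operatorname{Prob}\{D_\tau\ge\theta^2\rho(T)\}\ge1/\log T.$$

*Proof.* Write $p=k/(k-1)$, $L=L(T)$, $B=\theta\rho(T)$ and $\Delta=\max|d_{ij}|$. For $0\le n<T$ and $z<B$ define
$$V(n,z)=\theta L\,(1-z/B)^p\,(1-n/T)^{1-p}.$$
Let $\tau$ be the first $n$ at which $D_n\ge\theta B$ or $V(n,D_n)\ge2L$. Since $V(0,0)=\theta L$, we have $\tau\ge1$.

Suppose $n<\tau$, and put $z=D_n$ and $u=1-z/B$. The inequalities $z<\theta B$ and $V(n,z)<2L$ give
$$1-\theta<u<4,\qquad1-n/T\ge\big(\theta(1-\theta)^p/2\big)^{k-1}.\tag{5}$$
For large $T$ it follows that $n+1<T$ and $-4\rho(T)\le D_{n+1}<B$. By induction $V(n,D_n)$ is defined up to and including $\tau$, and we have $\tau<T$ and $D_\tau\ge-4\rho(T)$. All the estimates below are uniform over the positions $(n,z)$ that precede $\tau$.

Let $U(y)=V(n+1,z+y)$ and $w=1-(n+1)/T$, and set
$$\lambda=-U'(0)=\frac{pL}{\rho(T)}\Big(\frac uw\Big)^{p-1}.$$
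By (5), as $T\to\infty$ we have $\lambda\to0$ and $U(0)\to\infty$. Moreover $U(y)/U(0)\to1$ and $U'(y)/U'(0)\to1$ uniformly for $|y|\le\Delta$.

The function $\varphi(y)=e^{U(0)-U(y)}$ satisfies $\varphi(0)=1$, $\varphi'(0)=\lambda$ and
$$\varphi''(y)=\varphi(y)\,U'(y)^2\Big(1-\frac1{kU(y)}\Big)=(1+o(1))\lambda^2\qquad(|y|\le\Delta).$$
Fix $\gamma\in(0,1)$ with $\gamma^{k-1}>\theta$. For large $T$ we obtain
$$\varphi(y)\ge1+\lambda\Big(y+\frac{\gamma\lambda}2y^2\Big)\qquad(|y|\le\Delta).$$

By the minimax theorem, II has a mixture of columns under which $d_{ij}+\gamma\lambda d_{ij}^2/2$ has mean at least $Q(\gamma\lambda)$ in every row. He plays it at stage $n+1$. By Lemma 1, for large $T$,
$$\mathbb E[\varphi(D_{n+1}-D_n)\mid\text{past}]\ge1+\lambda Q(\gamma\lambda)\ge e^{\theta c\lambda^k}.\tag{6}$$

The definition of $\rho$ gives $c\,(pL/\rho(T))^k=(p-1)L/T$, and $(p-1)k=p$. Since $V$ is convex in its first variable,
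$$V(n+1,z)-V(n,z)\le\frac{\theta(p-1)L}T\Big(\frac uw\Big)^p=\theta c\lambda^k.\tag{7}$$

By (6) and (7), the process $e^{-V(n,D_n)}$ stopped at $\tau$ is a submartingale. It starts at $e^{-\theta L}$ and never exceeds 1. Its final value is at most $e^{-2L}$ unless $D_\tau\ge\theta B$. Therefore, for large $T$,
$$\operatorname{Prob}\{D_\tau\ge\theta B\}\ge(\log T)^{-\theta}-(\log T)^{-2}\ge1/\log T.\qquad∎$$

Choose $\theta_m\to1$ so slowly that Lemma 6 applies with $\theta=\theta_m$ and $T=m!$ for all $m\ge m_0$. Player II runs the corresponding strategies one after another. Each block measures time and shortfall from its own start, and ends at its own stopping time.

Call block $m$ successful if its shortfall is at least $\theta_m^2\rho(m!)$. Given any past, this has probability at least $1/(m\log m)$. The series of these bounds diverges, so with probability one infinitely many blocks are successful.

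A successful block $m$ ends at a date $t\le\sum_{l\le m}l!=(1+o(1))\,m!$. At that date
$$D_t\ge\theta_m^2\rho(m!)-4\sum_{m_0\le l<m}\rho(l!)=(1-o(1))\,\rho(m!),$$
because $\rho(l!)/\rho((l+1)!)\to0$. Since $\rho(t)\le(1+o(1))\rho(m!)$, part (b) follows, and the theorem is proved. ∎

## 4. Discussion

The constant has a simple form in games of order two. Mills [12] showed that the right derivative of $v(A+\lambda A')$ at zero is the value of $A'$ when both players are confined to their optimal strategies in $A$. Hence $Q_G'(0)=\sigma^2/2$, where
$$\sigma^2=\min_{x\text{ optimal in }G}\ \max_{y\text{ optimal in }G}\ \sum_{i,j}x_iy_j\big(G_{ij}-v(G)\big)^2.$$
Thus $k(G)=2$ exactly when $\sigma>0$, and then $\rho_G(t)=\sigma\sqrt{2t\log\log t}$. Payoffs in $[0,1]$ have variance at most $1/4$, and higher orders give smaller rates, so (2) follows.

For the diagonal game with entries 1 and 2 we get $\sigma^2=4/9$. A player who repeats its unique optimal strategy can be made to bear variance $8/9$. So even in this game S has a better guarantee than stationary optimal play.

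Every order occurs. A constant matrix has order $\infty$. For the finite orders, let
$$G_2=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad G_{k+1}=\begin{bmatrix}G_k&\mathbf 0\\\mathbf 1&G_2\end{bmatrix},$$
where $\mathbf 0$ and $\mathbf 1$ are blocks of zeros and ones. These games have value zero, and $Q_{G_2}(\lambda)=\lambda/2$. Because the off-diagonal blocks are constant, $Q_{G_{k+1}}$ is the value of the game
$$\begin{bmatrix}Q_{G_k}&0\\-1+\lambda/2&\lambda/2\end{bmatrix}$$
in which the row player minimizes. For $\lambda<2$ this value is $\frac\lambda2Q_{G_k}/(1+Q_{G_k})$. Hence $G_k$ has order $k$ and $c(G_k)=2^{1-k}$. The game (1) is $G_3$.

When $k(G)=\infty$, an informed player can keep $D_t$ bounded above almost surely. Indeed, the proof of Lemma 2 with a single small $\lambda$ makes $e^{\lambda D_t}$ a supermartingale. For the uninformed player, however, $g$ cannot be dispensed with. Consider
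$$G'=\begin{bmatrix}-1\\-1\\-1/2\end{bmatrix},\qquad G''=\begin{bmatrix}1&-1\\-1&1\\-1/2&-1/2\end{bmatrix}.$$
The first game has order $\infty$, and the second has value zero.

Suppose that in $G'$, with positive probability, a strategy uses only row 3 after stage $N$. In $G''$, let II choose columns uniformly at random. Any given history of $N$ stages in $G'$ then occurs with at least $2^{-N}$ times its probability in $G'$, and row 3 does not distinguish the games. So with positive probability the average payoff in $G''$ tends to $-1/2$. It follows that every strategy with Megiddo's guarantee leaves row 3 infinitely often in $G'$, and has $D_t\to\infty$ there almost surely.

The theorem is asymptotic for each fixed game. Unlike the algorithms of [2], strategy S is not efficient, gives no finite-time bound uniform in $G$, and does not compete with the best row in hindsight. The proof uses both the finiteness of the matrix and the absence of noise.

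Finally, ignorance is harmless for many criteria besides the shortfall. Call a Borel set $W$ of payoff sequences a *tail goal* if membership in it is unaffected by changing finitely many terms. Call $W$ *attainable* in $G$ if there is $\alpha>0$ such that, against each strategy of II, an informed player I has a reply that yields $W$ with probability at least $\alpha$. Tail objectives in known games are studied in [1, 6]. The Appendix proves the following statement about unknown games.

**Proposition.** *Let $W_1\subseteq\dots\subseteq W_m$ be tail goals and let $\delta>0$. The uninformed player has a strategy, depending only on $r$, $\delta$ and the goals, with the following property. For every $l$, in every finite game with $r$ rows in which $W_l$ is attainable, and against every strategy of II, the payoff sequence lies in $W_l$ with probability at least $1-\delta$ and in $W_m$ with probability one.*

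For $m=1$ this says that one uninformed strategy reaches the goal almost surely in all the games where it is attainable. For $m=2$ one cannot take $\delta=0$. To see this, let $W_1$ require a nonnegative lower limit of the averages, and let $W_2$ add the sequences that eventually equal $-1/2$. Then apply the argument above to $G'$ and $G''$.

## Appendix

We use Borel determinacy [9]: in an infinite two-player game of perfect information, with arbitrary discrete sets of moves and a Borel winning set, one player has a winning strategy. The following lemma and its proof are adapted from Martin [10]. We give the proof because we need a function of the payoffs alone.

**Lemma.** *Let $O$ be the set of entries of $G$, and let $W$ be attainable in $G$. There is a function $z$ from finite sequences in $O$ to $[0,1]$, with $z(\emptyset)>0$, such that:*

*(a) for every $h$, the matrix $\big(z(h,G_{ij})\big)$ has value at least $z(h)$;*

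*(b) an infinite sequence lies in $W$ if $z$ is positive on all its initial segments.*

*Proof.* Let $\beta=\alpha/3$, with $\alpha$ as in the definition of attainability. Consider an auxiliary game with initial stake $\beta$. In each round Proposer names $f:O\to[0,1]$ such that the matrix $(f(G_{ij}))$ has value at least the current stake. Chooser then names $o\in O$ with $f(o)>0$, and $f(o)$ becomes the stake. Legal moves always exist. Proposer wins if the sequence of chosen entries lies in $W$.

A winning strategy of Proposer defines the required $z$. We put $z(\emptyset)=\beta$ and $z(h,o)=f(o)$, where $f$ is his proposal after $h$, and we keep $z$ at zero once it vanishes. It therefore suffices to show that Chooser has no winning strategy.

Suppose he has one. We inductively call certain finite sequences $h$ *acceptable*. To each we attach a position that is consistent with his strategy and whose chosen entries form $h$. Let $y(h)$ be its stake. The empty sequence is acceptable, with $y(\emptyset)=\beta$.

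Given an acceptable $h$ of length $n$, let $u(o)$ be the infimum of $f(o)$ over the legal proposals $f$ that Chooser answers with $o$. Put $u(o)=1$ if there are none. Then the matrix $(u(G_{ij}))$ has value at most $y(h)$. Otherwise $f=\max(u-\eta,0)$ would be legal for a small $\eta>0$, and the answer $o$ would satisfy $u(o)\le f(o)=u(o)-\eta$.

If $u(o)<1$, declare $(h,o)$ acceptable, and extend the position by a proposal answered with $o$ for which $f(o)\le u(o)+\beta2^{-n-1}$. If $u(o)=1$, declare $(h,o)$ and all its extensions unacceptable, and give them $y=1$.

At each acceptable payoff history, let II play optimally in $(u(G_{ij}))$. Against any informed player I, the expectation of $y(X_1,\dots,X_n)$ is then at most $2\beta$ for every $n$. So an unacceptable history occurs with probability at most $2\beta$. A sequence whose initial segments are all acceptable comes from a play won by Chooser, and lies outside $W$. Hence $W$ has probability at most $2\beta<\alpha$, a contradiction. ∎

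*Proof of the Proposition.* For a finite set $E$ of reals, a *pattern* is a matrix $H$ with $r$ rows, distinct columns, and entries in $E\cup\{*\}$. A *plan* for $(H,l)$ from date $t_0$ is a function $z$ from finite sequences in $E$ to $[0,1]$ with two properties.

- With the convention $z(h,*)=1$, the matrix $(z(h,H_{ij}))$ has value at least $z(h)$.
- Every infinite sequence in $E$ along which $z$ stays positive lies in $W_l$ when preceded by any $t_0$ real numbers.

Call $(H,l)$ *admissible* if, for some $\beta>0$, it has a plan with $z(\emptyset)\ge\beta$ from every date. For each admissible pair fix such a $\beta$ and such plans. A trial of the pair uses the plan for its starting date, and plays optimally in the matrices $(z(h,H_{ij}))$, where $h$ lists the payoffs of the trial so far. It fails if $z$ reaches zero.

The strategy keeps the set $E$ of payoffs seen. It lists the admissible pairs by increasing $l$, repeating each $N$ times in succession, where $N\ge1$ satisfies $(1-\beta)^N\le\delta2^{-|E|-1}$. It goes through the list cyclically, moving on after each failure, and starts afresh whenever $E$ grows. If the list is empty it plays row 1.

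Suppose $W_l$ is attainable in $G$, and take $z$ from the Lemma. For $E\subseteq O$, let $H_E$ be the pattern obtained from $G$ by writing $*$ for the entries outside $E$ and deleting repeated columns. By (a), for every $t_0$ there is a sequence $h_0$ of length $t_0$ along which $z$ does not decrease. Since $W_l$ is a tail goal, $h\mapsto z(h_0,h)$ is a plan for $(H_E,l)$ from $t_0$. So this pair is admissible.

During any trial of $(H_E,l)$ in $G$, the value of the plan in use is a submartingale in $[0,1]$, stopped at 0 on failure and at 1 on a new payoff. The trial therefore fails with conditional probability at most $1-\beta$. A trial that does not fail is the last one for its set $E$.

It follows that with probability one some trial lasts forever. The payoff sequence then lies in that trial's goal $W_{l'}$, and hence in $W_m$. We can have $l'>l$ only if, for some set $E$ reached, the first $N$ trials of $(H_E,l)$ all failed. At most one set of each size is reached, so this event has probability at most $\sum_{e\ge0}\delta2^{-e-1}=\delta$. ∎
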